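# How Many Eigenvalues Does It Take to Count the Spikes of a Wigner Matrix?

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider testing $k_0$ against $k_0+r$ subcritical spikes in an $n\times n$ Gaussian Wigner matrix when only some of the ordered eigenvalues are observed. For every set of observed indices we determine the exact asymptotic minimax risk, and we show that a weighted partial trace attains it. If the additional spikes have strength $\lambda$, the $m$ leading eigenvalues detect them if and only if $r\lambda\gg(n/m)^{1/3}$. For $1\ll m\ll n$, the ordinary partial trace has efficiency $8/9$ among tests based on these eigenvalues. Eigenvalues inside the bulk are far more informative. A single one detects the spikes when $r\lambda\gg\sqrt{\log n}$, and $m$ well-chosen eigenvalues perform as well as the entire matrix if and only if $m/\log n\to\infty$.

**Keywords:** Spiked Wigner matrices, Partial trace, Minimax risk, Optimal design, Transport of eigenvalues

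## 1. Introduction

Spikes above the phase transition of Baik et al. (2005) can be counted from a few leading eigenvalues. Below the transition, the known optimal tests use the whole spectrum (Onatski et al., 2014; Ke, 2016; El Alaoui et al., 2020; Johnstone and Onatski, 2020; Jung et al., 2020). Dobriban (2017) summarizes this by the phrase "all eigenvalues matter". Gaudreau Lamarre (2025) discusses the contrast and recovers information on critical spikes from the edge scaling limit.

Sankaranarayanan et al. (2025) study the test of $k_0$ against $k_1$ spikes when $k_1-k_0$ may diverge. They compare three statistics: the trace, the sum of the $m$ leading eigenvalues, and one ordered eigenvalue. The last two are analyzed for a fixed number of supercritical spikes. These statistics read $n$, $m$ and one eigenvalue, which suggests a question: *below the transition, what is the best test that reads only $m$ eigenvalues, and which ones should it read?*

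We answer this question for Gaussian noise, with sharp constants. The closest earlier results are the optimal risks in the papers above, all of which assume that the full spectrum is observed. We are not aware of an earlier optimality theory for a general part of the spectrum. In particular, we find that slightly more than $\log n$ eigenvalues carry all the information.

Sections 1.1 and 1.2 fix the notation and the testing problem. Section 2 gives the lower bound. Section 3 gives the matching test and evaluates the risk for the leading eigenvalues and for the best ones. Section 4 explains the proofs, Section 5 discusses their limits, and the Appendix contains the full arguments.

### 1.1. Notation and terminology

The matrix $W$ is drawn from the Gaussian Orthogonal Ensemble (GOE), with density proportional to $\exp(-n\operatorname{Tr}W^2/4)$. Its eigenvalues are $y_1>\dots>y_n$. Functions of one variable act on vectors coordinatewise.

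The semicircle law $\rho$ is the image of $\frac2\pi\sin^2\theta\,d\theta$ under $\theta\mapsto2\cos\theta$. Divide $(0,\pi)$ into consecutive cells $I_1,\dots,I_n$ of mass $1/n$ under this measure, and let $\theta_i$ be the median of $I_i$. Put
$$\gamma_i=2\cos\theta_i,\qquad \Delta_i=\frac1{n\sin\theta_i},\qquad Z_i=\frac{y_i-\gamma_i}{\Delta_i},\qquad \hat\imath=\min(i,n+1-i),\qquad \ell_i=\log(3\hat\imath).$$
Then $\sin\theta_i\asymp(\hat\imath/n)^{1/3}$.

We write $[m]=\{1,\dots,m\}$, $\bar\Phi$ for the standard normal tail, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. Total variation distance and relative entropy are denoted by TV and KL. The constants $c,C>0$ may depend on the number $\beta$ below.

### 1.2. Setup and mathematical formalization

Let $X=A+W$, where $A$ is an unknown symmetric matrix with eigenvalues $\tilde\lambda_1\ge\dots\ge\tilde\lambda_n\ge0$. Let $\eta_1\ge\dots\ge\eta_n$ be the eigenvalues of $X$. Given $0<\lambda\le\lambda_0\le\beta<1$ and $k_1=k_0+r$, we test
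$$H_0:\ \tilde\lambda_1\le\lambda_0,\ \ \tilde\lambda_{k_0+1}=0\qquad\text{vs.}\qquad H_1:\ \tilde\lambda_{k_0}\ge\lambda_0,\ \ \tilde\lambda_{k_1}\ge\lambda. \tag{1}$$
For $k_0=0$ the conditions involving $\lambda_0$ are void. The number $\beta$ is fixed, and all other parameters may depend on $n$. We assume throughout that $k_0\lambda_0=o(\sqrt n)$, and we write $\tau=r\lambda$.

The risk of a test is its largest type I error plus its largest type II error. A sequence of tests is *asymptotically powerful* if its risk tends to zero. For $S\subset[n]$, let $\operatorname{Risk}(S)$ be the infimum of the risk over all tests that depend only on $\eta_S=(\eta_i)_{i\in S}$.

Let $\Lambda_0$ be diagonal with $k_0$ spikes equal to $\lambda_0$, and let $\Lambda_1$ have $r$ further spikes equal to $\lambda$. By orthogonal invariance and Weyl's inequality, a test that is nondecreasing in each $\eta_i$ has its largest errors at $\Lambda_0$ and $\Lambda_1$. Averaging a test over orthogonal conjugations shows that $\operatorname{Risk}([n])$ is also the minimax risk when all of $X$ is observed.

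## 2. Lower Bounds: The Information in a Set of Eigenvalues

Define
$$h(\theta)=r\arctan\frac{\lambda\sin\theta}{1-\lambda\cos\theta},\qquad G(\theta,\theta')=\log\left|\frac{\sin\frac{\theta+\theta'}2}{\sin\frac{\theta-\theta'}2}\right|,\qquad \mathcal G(\mu)=\iint G\,d\mu\,d\mu .$$
In units of $\Delta_i$, the additional spikes displace $\eta_i$ by $h(\theta_i)$, and $G$ is the covariance of the noise. The signal-to-noise ratio of $S$ is
$$\sigma(S)=\sup_\mu\frac{\int h\,d\mu}{\sqrt{\mathcal G(\mu)}}, \tag{2}$$
where $\mu$ ranges over the nonzero finite positive measures on $\bigcup_{i\in S}I_i$.

**Theorem 1** *If $\tau=o(n^{1/3})$, then uniformly over all $S\subset[n]$,*
$$\operatorname{Risk}(S)\ge2\bar\Phi\big(\sigma(S)/2\big)-o(1).$$

No regularity is required of $S$. The bound covers all measurable tests, including those that use the microscopic spacings of the observed eigenvalues.

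## 3. Upper Bounds: Optimal Tests and Optimal Choices of Eigenvalues

A *weighted partial trace test* rejects $H_0$ when a linear combination of $\eta_S$ with nonnegative deterministic coefficients exceeds a threshold.

**Theorem 2** *If $\tau=o(n^{1/3})$, then for every $S\subset[n]$ some weighted partial trace test has risk $2\bar\Phi(\sigma(S)/2)+o(1)$. Consequently*
$$\max_{S\subset[n]}\Big|\operatorname{Risk}(S)-2\bar\Phi\big(\sigma(S)/2\big)\Big|\to0 .$$

For the leading eigenvalues, (2) has a closed form.

**Theorem 3** *Let $1\le m\le n$. Define $\vartheta\in(0,\pi]$ and $\lambda_*\in[0,\lambda)$ by*
$$\vartheta-\sin\vartheta\cos\vartheta=\frac{\pi m}n,\qquad \frac{\lambda_*}{(1+\lambda_*)^2}=\cos^2\frac\vartheta2\cdot\frac{\lambda}{(1+\lambda)^2}.$$

*(a) We have*
$$\sigma([m])^2=\frac{r^2}2\log\frac{1-\lambda_*^2}{1-\lambda^2}.$$
*In particular, $\sigma([m])\sim\frac{r\lambda}{2(1-\lambda)}\big(\frac{3\pi m}{2n}\big)^{1/3}$ when $m=o(n)$.*

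*(b) With no restriction on $\tau$, an asymptotically powerful test based on $\eta_1,\dots,\eta_m$ exists if and only if $\tau(m/n)^{1/3}\to\infty$.*

*(c) Suppose that $m\to\infty$, $m=o(n)$ and $\tau=o(n^{1/3})$. With the best threshold, the test based on $\eta_1+\dots+\eta_m$ has risk*
$$2\bar\Phi\Big(\sqrt{8/9}\;\sigma([m])/2\Big)+o(1).$$

**Remark** For $m=n$ we recover the risk $\operatorname{erfc}\big(\frac r4\sqrt{-\log(1-\lambda^2)}\big)$, known for fixed rank (El Alaoui et al., 2020; Jung et al., 2020). As $\lambda\to0$, the upper half of the spectrum carries three quarters of $\sigma([n])^2$.

We next choose the indices freely. Write $|\mu|$ for total mass. For $\alpha>0$ set
$$\Psi(\alpha)=\sup_\mu\frac{\big(\int h\,d\mu\big)^2}{\mathcal G(\mu)+|\mu|^2/\alpha},$$
where $\mu$ ranges over the nonzero finite positive measures on $(0,\pi)$.

**Theorem 4** *Uniformly in $1\le m\le n$,*
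$$\max_{|S|\le m}\sigma(S)^2=(1+o(1))\,\Psi\Big(\frac m{\log n}\Big).$$
*Moreover:*

*(a) If $m=o(\log n)$, the maximum is asymptotic to $m\,(r\arcsin\lambda)^2/\log n$. It is approached by indices with $\gamma_i$ near $2\lambda$.*

*(b) An asymptotically powerful test based on some $m$ eigenvalues exists if and only if $\tau^2\min(1,m/\log n)\to\infty$.*

*(c) For fixed $r$ and $\lambda$, we have $\min_{|S|\le m}\operatorname{Risk}(S)-\operatorname{Risk}([n])\to0$ if and only if $m/\log n\to\infty$.*

**Remark** By Theorems 3(a) and 4(a), it takes on the order of $n/(\log n)^{3/2}$ leading eigenvalues to match the single eigenvalue located at $2\lambda$.

## 4. Ideas of Proofs of Main Results

### 4.1. Two propositions on the spectrum

The first proposition says that subcritical spikes act on the entire spectrum as one deterministic deformation of the real line.

Put $\delta=(1-\beta)^2/6$, so that $1-sx+s^2\ge3\delta$ for $0\le s\le\beta$ and $|x|\le2+3\delta$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals one for $|x|\le2+2\delta$ and vanishes for $|x|\ge2+3\delta$. Define
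$$\psi_A(x)=\chi(x)\sum_j\int_0^{\tilde\lambda_j}\frac{ds}{1-sx+s^2},\qquad \phi_A(x)=x+\frac{\psi_A(x)}n .$$

**Proposition 1** *If $0\preceq A\preceq\beta I$, the laws of $\eta$ and $\phi_A(y)$ are within total variation distance $C(1+\operatorname{Tr}A)/\sqrt n$.*

There is no condition on the rank. Transport of eigenvalue distributions was developed by Shcherbina (2014), Bekerman et al. (2015) and Figalli and Guionnet (2016). Guionnet and Maïda (2005) studied the relevant spherical integrals for slowly growing rank. We need only the gradient of the spherical integral, which we estimate by integrating by parts on the orthogonal group.

For the second proposition, let $K_{ij}$ be the Lebesgue average of $G$ over $I_i\times I_j$, and put $\|w\|^2=\sum_{i,j}w_iw_jK_{ij}$.

**Proposition 2** *Let $M\to\infty$, and let $w\ne0$ be any sequence of nonnegative vectors supported on $\{i:\hat\imath\ge M\}$. Then $\|w\|^{-1}\sum_iw_i(Z_i-\mathbb EZ_i)$ converges in law to $N(0,1)$.*

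Central limit theorems are known for finitely many ordered eigenvalues (Gustavsson, 2005; O'Rourke, 2010; Bourgade et al., 2022) and for partial linear statistics (Bao et al., 2013). We need arbitrary weights. For example, the microscopic and macroscopic fluctuations have the same size when the sum has about $\log n$ terms. Our proof uses loop equations (Johansson, 1998) and Stein's identity, as in Lambert et al. (2019), and controls the microscopic scales by the inequality of Brascamp and Lieb (1976).

### 4.2. Proof sketch of Theorems 1 and 2

Theorem 2 follows from the two propositions by optimizing $w$.

For Theorem 1, the deformation may be changed freely away from the observed eigenvalues. The optimal weights generate a potential that dominates the deformation at the observed indices. We deform the spectrum by the minimum of the two functions. With high probability this gives the same observations, and it costs relative entropy at most $\sigma(S)^2/2+o(1)$. The weighted partial trace alone accounts for all of this entropy, so it is asymptotically sufficient.

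The term $|\mu|^2/\alpha$ in Theorem 4 comes from the variance $\log n$ of a single $Z_i$. It is analogous to the extra term that Cioranescu and Murat (1997) found for domains with many small holes.

## 5. Discussion

Our results assume GOE noise, indices chosen in advance, and a known subcritical level $\lambda_0$ for the primary spikes. In the window $\tau\asymp n^{1/3}$ we locate the detection boundary for the leading eigenvalues but do not compute the risk. The errors in our estimates decay only logarithmically, so the constants need not be accurate for moderate $n$. Natural next cases are unknown supercritical primary spikes, adaptively chosen indices, and sample covariance matrices.

## Appendix A. Proof of Lemmas

We argue along arbitrary sequences of parameters and index sets, which gives the stated uniformity. We pass to subsequences freely and take $n$ large.

### A.1. Location of the GOE eigenvalues

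Let $d(z)$ be the distance from $z\in\mathbb C$ to $\{-2,2\}$. Let $\mathcal W(y)$ be the Wasserstein-1 distance between $\rho$ and the empirical measure of $y$. Put
$$Y(z)=\sum_a\frac1{z-y_a}-n\int\frac{\rho(dx)}{z-x}.$$
We use the following bound of Ledoux and Rider (2010), which for $\epsilon\ge1$ follows from Gaussian concentration:
$$\mathbb P(\|W\|_{op}\ge2+\epsilon)\le Ce^{-cn\epsilon^{3/2}}. \tag{3}$$

**Lemma 1**

*(i) $\mathbb P(|Z_a|>s\ell_a)\le Ce^{-c\sqrt s}$ for $s>0$. Hence $\|\mathcal W(y)\|_4\le C(\log n)/n$.*

*(ii) $\|y_a-y_{a+1}\|_2\le C\Delta_a\log(2\ell_a)$.*

*(iii) If $q=|\operatorname{Im}z|>0$, then $q\|Y(z)\|_4+q^2\|Y'(z)\|_2\le C\log(2+nd(z)^{3/2})$.*

**Proof** We follow the counting approach of O'Rourke (2010) and Dallaporta (2012). In the unitary ensemble with weight $e^{-nx^2/2}$, the number $N^U(I)$ of eigenvalues in an interval is distributed as a sum of independent Bernoulli variables. Its mean is $n\rho(I)+O(1)$ (Götze and Tikhomirov, 2005), so its variance satisfies $V(I)\le C+n\rho(I)$.

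Lemma 2.3 of Gustavsson (2005) gives $V([x,\infty))\sim(2\pi^2)^{-1}\log(n(2-x)^{3/2})$ whenever $0\le x<2$ and $n(2-x)^{3/2}\to\infty$. These two variance bounds and symmetry imply
$$V([x,\infty))\le C\log\big(2+n(2-|x|)_+^{3/2}\big)\qquad\text{for all }x.$$

By Forrester and Rains (2001), this unitary spectrum is obtained by keeping every second point in the union of two independent GOE spectra, of sizes $n$ and $n+1$ and with weight $e^{-nx^2/4}$. Their counts in $I$ therefore satisfy $|N+N'-2N^U|\le1$. Interlacing gives $|\mathbb EN-\mathbb EN'|\le1$. Jensen's inequality in $N'$ now yields
$$\mathbb Ee^{t(N(I)-n\rho(I))}\le Ce^{Ct^2V(I)},\qquad |t|\le1.$$
Taking $t=\pm(1+V(I))^{-1/2}$, and then $t=-c$, gives
$$\mathbb P(|N(I)-n\rho(I)|\ge b)\le Ce^{-b/\sqrt{1+V(I)}},\qquad \mathbb P(N(I)=0)\le Ce^{-cn\rho(I)}. \tag{4}$$
Write $\mathcal N(x)=N([x,\infty))-n\rho([x,\infty))$.

(i) By symmetry take $a=\hat a$. Let $s\ge1$ and $u=s\ell_a$, and let $C_0$ be a large constant.

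If $y_a>x=\gamma_a+u\Delta_a$, then $\mathcal N(x)\ge c\min(u,a)$, and here $V\le C\ell_a$. So (4) suffices for $u\le C_0a$. For larger $u$ we have $x\ge2+c(u/n)^{2/3}$, and (3) applies.

If $y_a<x=\gamma_a-u\Delta_a$, then $\mathcal N(x)\le-b$ with $b=n\rho([x,\gamma_a])\ge c\min(u,n)$, and $V\le C\log(3a+b)$. Since $u/\sqrt{\log(3a+u)}\ge c\sqrt s$, (4) suffices for $u\le C_0n$. For larger $u$, use (3). The bound on $\mathcal W$ follows from $\sum_a\Delta_a\le C$.

(ii) By (i), we may assume that $\hat a$ is large and restrict to the event $|Z_a|,|Z_{a+1}|\le\ell_a^2$. On this event, a gap longer than $2s\Delta_a$, with $s\ge1$, contains one of at most $C\ell_a^2$ fixed intervals of length $s\Delta_a$. Each has $n\rho(I)\ge cs$. By (4) the probability is at most $C\ell_a^2e^{-cs}$. Integrate in $s$.

(iii) We have $Y(z)=\int\mathcal N(x)(z-x)^{-2}dx$. By (4), $\|\mathcal N(x)\|_4\le C\log(2+nd(x)^{3/2})$. Apply Minkowski's inequality to $Y$ and $Y'$, using $d(x)\le d(z)(1+|z-x|/q)$. ∎

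### A.2. The cost of moving the eigenvalues

On the convex set $\{y_1>\dots>y_n\}$, the density of $y$ is proportional to $e^{-H}$, where
$$H(y)=\frac n4\sum_ay_a^2-\sum_{a<b}\log(y_a-y_b).$$
For bounded Lipschitz $u$, let $D_u(x,x')=(u(x)-u(x'))/(x-x')$, with $D_u(x,x)=u'(x)$. Define the score and its covariance form by
$$\Xi_u=\frac12\sum_ay_au(y_a)-\frac1n\sum_{a\le b}D_u(y_a,y_b),\qquad \mathcal E(u,v)=\mathbb E[\Xi_u\Xi_v],\qquad \mathcal E(u)=\mathcal E(u,u).$$
The density vanishes on the boundary. So for Lipschitz $g$, integration by parts gives
$$\mathbb E[\Xi_u\,g]=\mathbb E[\partial_ug],\qquad \partial_u=\frac1n\sum_au(y_a)\frac{\partial}{\partial y_a}. \tag{5}$$
In particular $\mathbb E\Xi_u=0$.

**Lemma 2**

*(i) $\displaystyle\mathcal E(u,v)=\mathbb E\Big[\frac1{2n}\sum_a(uv)(y_a)+\frac1{n^2}\sum_{a\le b}(D_uD_v)(y_a,y_b)\Big]$.*

*(ii) If $\operatorname{Lip}(u)\le\epsilon n$ with $\epsilon<1$, then $\mathrm{KL}\big(y+u(y)/n\,\big\|\,y\big)\le\mathcal E(u)/(2-2\epsilon)$.*

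*(iii) Suppose $\Xi_v=\sum_af(y_a)+\mathrm{const}+R$, with $f$ Lipschitz and nondecreasing. Then $\mathcal E(\min(u,v))\le\mathcal E(u)+\|R\|_2^2$.*

*(iv) For real numbers $f_{ab}$,*
$$\operatorname{Var}\Big(\sum_{a\ne b}f_{ab}(y_a-y_b)\Big)\le2\sum_{a\ne b}f_{ab}^2\,\mathbb E(y_a-y_b)^2 .$$

**Proof** (i) For smooth $u,v$, differentiation shows that $\partial_u\Xi_v$ equals the bracket plus $\Xi_{uv'}/n$. Apply (5). The general case follows by mollification.

(ii) By a change of variables, the relative entropy equals
$$\mathbb E\Big[\Xi_u+\frac1{4n}\sum_au(y_a)^2+\sum_{a\le b}\Big(\frac{D_u}n-\log\Big(1+\frac{D_u}n\Big)\Big)(y_a,y_b)\Big].$$
Use $x-\log(1+x)\le x^2/(2-2\epsilon)$ for $|x|\le\epsilon$.

(iii) Let $g=(u-v)_+$. Termwise comparison in (i) gives $\mathcal E(u-v,g)\ge\mathcal E(g)$. Since $gf'\ge0$, (5) gives $\mathcal E(v,g)\ge-\|R\|_2\sqrt{\mathcal E(g)}$. Hence
$$\mathcal E(u-g)\le\mathcal E(u)+2\|R\|_2\sqrt{\mathcal E(g)}-\mathcal E(g)\le\mathcal E(u)+\|R\|_2^2 .$$

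(iv) The Brascamp–Lieb inequality bounds the variance of a linear form $g(y)$ by $\mathbb E\sup_x g(x)^2/(x^\top\nabla^2H\,x)$. The denominator is at least $\sum_{a<b}(x_a-x_b)^2/(y_a-y_b)^2$. Apply Cauchy–Schwarz. ∎

### A.3. The covariance kernel

For $t\ge0$ let
$$G_t(\theta,\theta')=\sum_{k\ge1}\frac{2e^{-kt}}k\sin k\theta\sin k\theta'=\frac12\log\Big(1+\frac{\sin\theta\sin\theta'}{\sinh^2\frac t2+\sin^2\frac{\theta-\theta'}2}\Big). \tag{6}$$
Then $G_0=G$, so $G$ is nonnegative and positive definite. Put
$$L_i=\ell_i^5,\qquad t_i=\frac{L_i}{n\sin^2\theta_i}\asymp\frac{L_i\sin\theta_i}{\hat\imath}.$$

Let $\psi=\psi_{\Lambda_1}-\psi_{\Lambda_0}$. Then
$$h(\theta)=\sin\theta\;\psi(2\cos\theta)=r\sum_{k\ge1}\frac{\lambda^k\sin k\theta}k ,$$
and on $[-2,2]$ we have $\psi\asymp\tau$ and $|\psi'|\le C\tau$. Write $h_i=h(\theta_i)$.

**Lemma 3** *Let $M\to\infty$, and consider only indices with $\hat\imath,\hat\jmath\ge M$.*

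*(i) The ratios of $K_{ij}$, $\inf_{I_i\times I_j}G$ and $G_{t_i}(\theta_i,\theta_j)$ tend to one uniformly. If $|i-j|\le\ell_i^7$, then $K_{ij}\sim\ell_i$.*

*(ii) For $w\ge0$, $\sum_iw_i/\ell_i=o(\|w\|)$.*

*(iii) Suppose also that $M=o(n)$. Let $S'=\{i\in S:\hat\imath\ge M\}$. Let $\sigma'$ be the maximum of $w\cdot h/\|w\|$ over $w\ge0$ supported on $S'$, with $\sigma'=0$ if $S'$ is empty. Then*
$$\sigma(S)=(1+o(1))\sigma'+O\big(\tau(M/n)^{1/3}\big).$$

**Proof** (i) We have $|I_i|\asymp\sin\theta_i/\hat\imath$. If $|i-j|\le\ell_i^7$, then (6) shows that all three quantities are $\ell_i+O(\log\ell_i)$. Otherwise $t_i$, $|I_i|$ and $|I_j|$ are all $o(|\theta_i-\theta_j|)$. The fraction in (6) then varies only by a factor $1+o(1)$, and by concavity so does the logarithm.

(ii) Let $w^{(k)}$ be the total weight on $2^k\le\hat\imath<2^{k+1}$. Two such indices in the same half of the spectrum have $K_{ij}\ge c$. Hence $\|w\|^2\ge c\sum_k(w^{(k)})^2$. By Cauchy–Schwarz, $\sum_kw^{(k)}/k\le C\|w\|/\sqrt{\log M}$.

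(iii) On each cell of $S'$, $h=(1+o(1))h_i$. Spreading $w_i$ uniformly over $I_i$ gives $\sigma(S')\ge(1-o(1))\sigma'$. Taking $w_i=\mu(I_i)$ and using (i) gives the reverse bound.

The remaining cells lie within $\epsilon=C(M/n)^{1/3}$ of $0$ or $\pi$. On $(0,\epsilon)$ we have $h\le C\tau\theta$ and $G\ge c\theta\theta'/\epsilon^2$. Since $G\ge0$, it follows that $\int_0^\epsilon h\,d\mu\le C\tau\epsilon\sqrt{\mathcal G(\mu)}$ for every $\mu\ge0$. The same holds near $\pi$. ∎

## Appendix B. Proof of Proposition 1

Write $\tau_A=\operatorname{Tr}A$. We may assume $\tau_A\le\epsilon_0\sqrt n$ for a small constant $\epsilon_0$. Since $\|\psi_A\|_{C^3}\le C\tau_A$, the map $\phi_A$ is an increasing diffeomorphism.

Put $F_A(x)=-\frac12\log\det(I-xA+A^2)$. For $|x|\le2+2\delta$,
$$\frac x2\psi_A(x)-\int D_{\psi_A}(x,x')\rho(dx')=F_A(x). \tag{7}$$
Indeed, $g(x)=(1-sx+s^2)^{-1}$ satisfies $D_g(x,x')=s\,g(x)g(x')$ and $\int g\,d\rho=1$. Its contribution to the left side is $(x/2-s)g(x)$, and we integrate this in $s$.

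**Step 1: no outliers.** Let $\xi$ be a standard Gaussian vector. On the unit sphere, the increments of $v^\top Wv$ have smaller variance than those of $2\xi^\top v/\sqrt n$. The Sudakov–Fernique inequality and completing the square give
$$\mathbb E\eta_1\le\mathbb E\max_{|v|=1}\Big(1+\frac{2\xi^\top v}{\sqrt n}-v^\top(I-A)v\Big)\le1+\frac{\operatorname{Tr}(I-A)^{-1}}n\le2+\frac{C\tau_A}n .$$
By Gaussian concentration, (3) and $X\succeq W$, the event $E=\{\|X\|_{op}\le2+\delta\}$ has probability at least $1-Ce^{-cn}$.

**Step 2: the gradient of the spherical integral.** The density of $\eta$ is proportional to $e^{-H}J$, where
$$J(\eta)=\int\exp\Big(\frac n2\sum_a\eta_av_a^\top Av_a\Big)dV$$
and $dV$ is Haar measure on orthonormal bases $(v_a)$. Given $\eta$, the eigenvectors of $X$ have density proportional to this integrand. Thus $\partial_i\log J=b_i/2$, where $b_i=n\,\mathbb E[v_i^\top Av_i\mid\eta]\in[0,n]$. We claim that
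$$\big\|(b_i-2F_A'(\eta_i))\mathbb 1_E\big\|_2\le C(1+\tau_A)/\sqrt n. \tag{8}$$

Take $A$ diagonal and set $\widetilde W=A^{1/2}(X-A)A^{1/2}$. By Minkowski's inequality, $\|\widetilde W\|_F^2$ has $L^2$ norm at most $C\tau_A^2/n$. For small $\epsilon_0$, Gaussian concentration then shows that $\varpi=\mathbb P(\|\widetilde W\|_F>\delta\mid\eta)$ has mean at most $e^{-cn}$. Let $\omega\in[0,1]$ be a smooth function of $\|\widetilde W\|_F$ that equals one below $\delta$ and zero above $2\delta$.

Fix $i$, and fix $\eta$ in $E$. Define
$$Q_0=I-\eta_iA+A^2,\qquad Q=Q_0+\widetilde W=I+A^{1/2}(X-\eta_i)A^{1/2},\qquad \Gamma=A^{1/2}Q^{-1}A^{1/2}.$$
On the support of $\omega$ we have $Q\succeq\delta I$. Therefore
$$0\preceq\Gamma\preceq CA,\qquad \Gamma\big(I+(X-\eta_i)A\big)=A. \tag{9}$$

For $a\ne i$, let $\mathcal L_a$ be the infinitesimal rotation with $\mathcal L_av_i=v_a$ and $\mathcal L_av_a=-v_i$. Then
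$$\mathcal L_aX=(\eta_i-\eta_a)(v_iv_a^\top+v_av_i^\top),\qquad \mathcal L_a\Gamma=-\Gamma(\mathcal L_aX)\Gamma .$$
Invariance of Haar measure gives, for smooth $f$,
$$\mathbb E\big[\mathcal L_af+n(\eta_i-\eta_a)(v_a^\top Av_i)f\,\big|\,\eta\big]=0 .$$
Take $f=\omega\,v_i^\top\Gamma v_a$, sum over $a$, and use (9). The terms containing $\mathcal L_a\omega$ or $1-\omega$ total $O(n\varpi)$. We obtain
$$b_i=\mathbb E\Big[\omega\Big(\operatorname{Tr}\Gamma-(v_i^\top\Gamma v_i)\operatorname{Tr}[\Gamma(\eta_i-X)]-v_i^\top\Gamma(\eta_i-X)\Gamma v_i\Big)\Big|\,\eta\Big]+O(n\varpi).$$

By (9), the first term is $O(\tau_A)$ and the next two contribute $O(\tau_Ab_i/n)$. Hence $b_i\le C(\tau_A+n\varpi)$, and
$$b_i=\mathbb E[\omega\operatorname{Tr}\Gamma\mid\eta]+O(\tau_A^2/n+n\varpi).$$
Expanding $Q^{-1}$ around the diagonal matrix $Q_0^{-1}$ gives
$$\operatorname{Tr}\Gamma=\operatorname{Tr}(AQ_0^{-1})+O\Big(\sum_j\tilde\lambda_j|W_{jj}|+\|\widetilde W\|_F^2\Big).$$
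The main term is $2F_A'(\eta_i)$, and the error has $L^2$ norm $O(\tau_A/\sqrt n)$. This proves (8).

**Step 3: relative entropy.** Let $x=\phi_A^{-1}(\eta)$. Up to a constant, the logarithm of its density with respect to the law of $y$ is
$$U(x)=\log J(\phi_A(x))-\sum_a\Big(\frac{x_a\psi_A(x_a)}2+\frac{\psi_A(x_a)^2}{4n}\Big)+\sum_{a\le b}\log\Big(1+\frac{D_{\psi_A}(x_a,x_b)}n\Big).$$
Differentiate, replace the empirical measure of $x$ by $\rho$ in the last sum, and use the derivative of (7). On $E$ this gives
$$\partial_iU=\tfrac12b_i\,\phi_A'(x_i)-F_A'(x_i)+O\big(\tau_A\mathcal W(x)+(\tau_A+\tau_A^2)/n\big).$$

Since $\eta_a\ge y_a$ and $\sum_a(\eta_a-y_a)=\tau_A$, we have $\mathcal W(x)\le\mathcal W(y)+C\tau_A/n$. Off $E$ we have $|\partial_iU|\le Cn$. Thus (8) and Lemma 1(i) give $\|\partial_iU(x)\|_2\le C(1+\tau_A)/\sqrt n$.

Since $\nabla^2H\succeq\frac n2I$ on a convex domain, the logarithmic Sobolev inequality (Bakry et al., 2014) gives
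$$\mathrm{KL}(x\,\|\,y)\le\frac1n\mathbb E|\nabla U(x)|^2\le\frac{C(1+\tau_A)^2}n .$$
Pinsker's inequality finishes the proof. ∎

## Appendix C. Proof of Proposition 2

We show that $T_w=\sum_iw_i(Z_i-\mathbb EZ_i)$ is close in $L^2$ to a score.

### C.1. The potential of the weights

For $\hat\imath\ge M$, let $z_i(s)=2\cosh(s-\mathrm i\theta_i)$. Put $z_i=z_i(t_i)$ and $\kappa_i=-\operatorname{Im}z_i\asymp L_i\Delta_i$. Define the positive functions
$$p_i(x)=\operatorname{Im}\frac1{z_i-x}=\frac{\kappa_i}{|z_i-x|^2},\qquad u_i(x)=2\int_{t_i}^\infty\operatorname{Im}\frac{1}{z_i(s)-x}\,ds,\qquad u_w=\sum_iw_iu_i .$$
With $\zeta=e^{-s+\mathrm i\theta_i}$ we have $z_i(s)=\zeta+\zeta^{-1}$, and
$$\int\frac{\rho(dx)}{z_i(s)-x}=\zeta,\qquad \frac{\sin\theta}{z_i(s)-2\cos\theta}=\sum_{k\ge1}\zeta^k\sin k\theta .$$
It follows that $\sin\theta_j\,u_i(\gamma_j)=G_{t_i}(\theta_i,\theta_j)$. Also $\operatorname{Lip}(u_i)\le2\int_{t_i}^\infty|\operatorname{Im}z_i(s)|^{-2}ds\le Cn/L_i$.

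We record the geometry of these points. First, $|z_i-\gamma_i|\le C\kappa_i$. If $\hat a\ge\hat\imath/2$, then $L_a\Delta_a\le C\kappa_i$. If $\hat a<\hat\imath/2$, then $|z_i-\gamma_a|\ge c\,\hat\imath\Delta_i$. In both cases,
$$|z_i-\gamma_a|\ge cL_a\Delta_a,\qquad \kappa_i|z_i-\gamma_a|\ge c\Delta_a^2. \tag{10}$$
The total variation of $p_i$ is $2/\kappa_i$, and $\int p_i\,d\rho=e^{-t_i}\sin\theta_i$. Comparing the sum with the integral gives
$$\Delta_i\sum_ap_i(\gamma_a)=1+O(1/L_i). \tag{11}$$

For $\hat\jmath\ge M$ we claim that
$$\frac{u_i(y_j)}{u_i(\gamma_j)}=1+O(1/\ell_j)\ \text{ if }|Z_j|\le\ell_j^4,\qquad \frac{u_i(y_j)}{u_i(\gamma_j)}\le C(1+Z_j^4)\ \text{ always}. \tag{12}$$
The ratio of the integrands is the square of $|z_i(s)-\gamma_j|/|z_i(s)-y_j|$. Both $|z_i(s)-\gamma_j|$ and $|\operatorname{Im}z_i(s)|$ increase with $s$, so the first claim follows from (10).

If $|y_j-\gamma_j|\le|z_i-\gamma_j|/2$, the ratio of distances is at most two. Otherwise it is at most
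$$1+\frac{|y_j-\gamma_j|}{\kappa_i}\le1+\frac{2|y_j-\gamma_j|^2}{\kappa_i|z_i-\gamma_j|}\le1+CZ_j^2 .$$
This proves (12).

### C.2. From the score to a weighted sum

**Step 1: the loop equation.** For $R_z(x)=(z-x)^{-1}$ we have $D_{R_z}(x,x')=R_z(x)R_z(x')$. Substituting $z=\zeta+\zeta^{-1}$ gives
$$2\,\Xi_{R_z}=(\zeta^{-1}-\zeta)Y(z)+\frac{Y'(z)-Y(z)^2}n+\mathrm{const}.$$
Along $z_i(s)$ we have $dz/ds=\zeta^{-1}-\zeta$. Integrate over $s\ge t_i$ and take imaginary parts. With $f_i$ a primitive of $p_i$, we get
$$\Xi_{u_i}=\sum_af_i(y_a)+\mathrm{const}+\frac1n\operatorname{Im}\int_{t_i}^\infty(Y'-Y^2)(z_i(s))\,ds .$$

We have $d(z_i(s))\le2(\sinh s+\sin\theta_i)^2$ and $t_i\le\sin\theta_i$. So the logarithm in Lemma 1(iii) is at most $C\ell_i(\sinh s/t_i)^{1/4}$. The last term therefore has $L^2$ norm at most
$$\frac{C\ell_i^2}{n\sin^2\theta_i}\int_{t_i}^\infty\frac{ds}{t_i^{1/2}\sinh^{3/2}s}\le\frac{C\ell_i^2}{L_i}.$$

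**Step 2: linearization.** Put $\xi_a=|y_a-\gamma_a|/\kappa_i$. We have $|p_i'|\le p_i/\kappa_i$ and $p_i(x)\le p_i(\gamma_a)(1+|x-\gamma_a|/\kappa_i)^2$. Hence
$$|f_i(y_a)-f_i(\gamma_a)-p_i(\gamma_a)(y_a-\gamma_a)|\le\kappa_ip_i(\gamma_a)(\xi_a^2+\xi_a^4).$$

For $\hat a\ge\hat\imath/2$, Lemma 1(i) gives $\|\xi_a\|_8\le C\ell_i/L_i$. By (11), these terms total $O(\ell_i^2/L_i)$ in $L^2$.

For $\hat a<\hat\imath/2$, we have $\kappa_ip_i(\gamma_a)\le C(L_i/\hat\imath)^2$ and $\|\xi_a\|_8\le C(\hat\imath/\hat a)^{1/3}$. These terms total $O(L_i^2\,\hat\imath^{-2/3})$.

All errors so far are $O(1/\ell_i)$. So is the error from replacing the left side of (11) by one in the coefficient of $Z_i$. By Lemma 3(ii),
$$T_w-\Xi_{u_w}=\sum_iw_i\sum_ap_i(\gamma_a)(y_i-y_a)+\mathrm{const}+o_{L^2}(\|w\|). \tag{13}$$

**Step 3: the microscopic scales.** Cover $\{i:\hat\imath\ge M\}$ from left to right by disjoint blocks $B$. A block starting at $i$ has as its length the largest power of two not exceeding $L_i$. Let $\ell_B,\Delta_B$ be the values at its first index, $w(B)$ its total weight, and $\bar y_B$ the average of $y$ over it. Lemma 3(i) gives
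$$\|w\|^2\ge c\sum_Bw(B)^2\ell_B. \tag{14}$$
For $i\in B$, split $y_i-y_a=(y_i-\bar y_B)+(\bar y_B-y_a)$ in (13). We apply Lemma 2(iv) to each part, and call $\sum f_{ab}^2\,\mathbb E(y_a-y_b)^2$ the cost of a representation.

For the first part, let $B_k\ni i$ be the dyadic subblock of length $2^k$, and let $B_k'$ be its sibling. Then
$$y_i-\bar y_B=\sum_{2^k<|B|}\frac{4^{-k}}2\sum_{a\in B_k,\;b\in B_k'}(y_a-y_b).$$
At level $k$, Lemma 1(ii) gives $\|y_a-y_b\|_2\le C2^k\Delta_B\log\ell_B$. Each level thus costs $O(\Delta_B^2\log^2\ell_B)$. There are $O(\log\ell_B)$ levels, and they use disjoint sets of pairs.

The square root of the cost is a norm in the coefficients. By (11), the block $B$ therefore costs at most $Cw(B)^2\log^3\ell_B$. Different blocks use disjoint sets of pairs.

For the second part, take $f_{ba}=|B|^{-1}\sum_{i\in B}w_ip_i(\gamma_a)$ for $b\in B$. For $i,b\in B$, (10) and Lemma 1(i) give $\|y_b-y_a\|_2\le C|z_i-\gamma_a|$. Moreover,
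$$\sum_ap_i(\gamma_a)^2|z_i-\gamma_a|^2=\kappa_i\sum_ap_i(\gamma_a)\le C|B| .$$
By Jensen's inequality in $i$, the block costs at most $Cw(B)^2$.

Comparing with (14), the sum in (13) has variance $o(\|w\|^2)$. Since $T_w$ and $\Xi_{u_w}$ are centered,
$$\|T_w-\Xi_{u_w}\|_2=o(\|w\|). \tag{15}$$

### C.3. Asymptotic normality

Normalize $\|w\|=1$. By (12) and Lemmas 1(i) and 3(i),
$$\partial_{u_w}T_w=\sum_{i,j}w_iw_j\sin\theta_j\,u_i(y_j)\to1\qquad\text{in }L^1 .$$
Apply (5) to $g=e^{\mathrm isT_w}$ and use (15). The characteristic function of $T_w$ satisfies $\varphi'(s)=-s\varphi(s)+o(1)$, locally uniformly in $s$. Hence $\varphi(s)\to e^{-s^2/2}$. ∎

Taking $g=T_w$ instead gives $\mathbb E[\Xi_{u_w}T_w]\to1$. Together with (15) and Lemma 3(ii), this yields, for general $w\ge0$,
$$\mathcal E(u_w)=(1+o(1))\|w\|^2,\qquad \operatorname{Lip}(u_w)=o(n\|w\|). \tag{16}$$

## Appendix D. Proof of Theorems 1 and 2

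Choose $M\to\infty$ with $M=o(n)$ and $\tau(M/n)^{1/3}\to0$. Take $S'$ and $\sigma'$ from Lemma 3(iii). Let $w$ maximize $2w\cdot h-\|w\|^2$ over $w\ge0$ supported on $S'$. The first order conditions give
$$w\cdot h=\|w\|^2=\sigma'^2,\qquad \sum_iw_iK_{ij}\ge h_j\quad(j\in S'). \tag{17}$$

### D.1. The upper bound

If $S'$ is empty, then $\sigma(S)\to0$ and a trivial test suffices. Otherwise consider the statistic $\sum_iw_i\eta_i/\Delta_i$.

At $A=\Lambda_b$, $b\in\{0,1\}$, Proposition 1 lets us replace $\eta$ by $\phi_{\Lambda_b}(y)$. Up to a constant independent of $b$, the statistic becomes
$$T_w+\sum_iw_i\sin\theta_i\,\psi_{\Lambda_b}(\gamma_i)+O\Big(\frac{\operatorname{Tr}\Lambda_b}n\sum_iw_i|Z_i|\Big). \tag{18}$$
By Lemmas 1(i) and 3(ii), the error has $L^2$ norm $O(n^{-1/2}\log^2n)\|w\|$.

By Proposition 2, the statistic is asymptotically normal at both points, with standard deviation $\|w\|$. The two centers differ by $w\cdot h$. The midpoint threshold gives total error $2\bar\Phi(\sigma'/2)+o(1)$. The test is monotone, so this is its risk for (1). Lemma 3(iii) replaces $\sigma'$ by $\sigma(S)$.

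### D.2. The lower bound

Steps 1 and 2 use only $\tau=O(n^{1/3})$ and remain valid for a large constant $M$. We will use this in Appendix E.

**Step 1: reduction to one deformation.** Write $\phi=\phi_{\Lambda_0}^{-1}\circ\phi_{\Lambda_1}=\mathrm{id}+v/n$. By Proposition 1,
$$\operatorname{Risk}(S)\ge1-\mathrm{TV}\big(y_S,\phi(y)_S\big)-o(1). \tag{19}$$
We have $v(x)=\psi(x)+\psi_{\Lambda_0}(x)-\psi_{\Lambda_0}(x+v(x)/n)$. Hence $\|v-\psi\|_{C^1}\le Ck_0\lambda_0\tau/n$, and $\mathcal E(v-\psi)\to0$ by Lemma 2(i).

Let $f$ equal $-\frac r2\log(1-\lambda x+\lambda^2)$ on $|x|\le2+\delta$, extended by constants. This function is nondecreasing. Let $\nu$ be the empirical measure of $y$ minus $\rho$. When $\|W\|_{op}\le2+\delta$, (7) gives
$$\Xi_\psi=\sum_af(y_a)+\mathrm{const}-\frac n2\iint D_\psi\,d\nu\,d\nu-\frac12\int\psi'\,d\nu .$$
The last two terms are $O(\tau n\mathcal W(y)^2+\tau\mathcal W(y))$. Off this event the remainder is $O(n\tau)$. By Lemma 1(i) and (3), the function $v$ satisfies the hypothesis of Lemma 2(iii) with $\|R\|_2\to0$.

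**Step 2: the extreme eigenvalues.** Put $\kappa=(M/n)^{2/3}$ and
$$\Omega=\{|Z_j|\le\ell_j^4\text{ whenever }\hat\jmath\ge M\}\cap\{\|W\|_{op}\le2+\kappa\}.$$
By Lemma 1(i) and (3),
$$\mathbb P(\Omega^c)\le C\sum_{j\ge M}e^{-c(\log j)^{3/2}}+Ce^{-cM},$$
which tends to zero as $M\to\infty$.

On $\Omega$ we have $d(y_j)\le C\kappa$ whenever $\hat\jmath<M$. For a large constant $C_1$, the function
$$u_{\rm e}(x)=C_1\tau\sum_\pm\frac{\kappa^2}{(x\mp2)^2+\kappa^2}$$
therefore satisfies $u_{\rm e}(y_j)\ge v(y_j)$ at these indices.

For $z=\pm2-\mathrm i\kappa$, let $m_z=n^{-1}\sum_a|z-y_a|^{-2}$. Lemma 1(iii) gives
$$\|m_z\|_2\le C\kappa^{-1/2}+\frac{C\log M}{n\kappa^2}\le C\kappa^{-1/2}.$$
Lemma 2(i) gives $\mathcal E(\operatorname{Im}R_z)\le\mathbb E[m_z+m_z^2]$. Since $u_{\rm e}=C_1\tau\kappa\sum_z\operatorname{Im}R_z$, we obtain
$$\mathcal E(u_{\rm e})\le C\tau^2\kappa,\qquad \operatorname{Lip}(u_{\rm e})\le C\tau/\kappa=Cn\cdot\tau n^{-1/3}M^{-2/3}. \tag{20}$$

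**Step 3: a cheaper deformation.** We may assume $\sigma(S)\to\sigma<\infty$, since the theorem is trivial when $\sigma(S)\to\infty$. Then $\|w\|\to\sigma$.

On $\Omega$, for every $j\in S'$, (12), (17) and Lemma 3(i) give
$$\sin\theta_j\,u_w(y_j)\ge(1-o(1))h_j=(1-o(1))\sin\theta_j\,v(y_j).$$
For a suitable deterministic $\epsilon_n\to0$, set
$$u=\min\big((1+\epsilon_n)u_w+u_{\rm e},\ v\big),\qquad \tilde y=y+u(y)/n .$$
Then $\tilde y_S=\phi(y)_S$ on $\Omega$.

By (16), (20) and Lemma 2(iii), we have $\operatorname{Lip}(u)=o(n)$ and $\mathcal E(u)\le\sigma^2+o(1)$. Lemma 2(ii) yields
$$\mathrm{KL}(\tilde y\,\|\,y)\le\sigma^2/2+o(1). \tag{21}$$

**Step 4: sufficiency.** If $\sigma=0$, Pinsker's inequality finishes the proof. Suppose $\sigma>0$, and let $B_n$ be an event attaining the total variation distance in (19).

Regard $(T_w/\|w\|,\mathbb 1_{B_n})$ as a fixed function of the coordinates in $S$, and evaluate it at $y$ and at $\tilde y$. Along a subsequence, the two laws converge to $\mathbb Q_0$ and $\mathbb Q_1$. Their first marginals are $N(0,1)$ and $N(\sigma,1)$, by Proposition 2 and the calculation (18) with $v$ in place of $\psi_{\Lambda_b}$.

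Data processing, lower semicontinuity and (21) give $\mathrm{KL}(\mathbb Q_1\|\mathbb Q_0)\le\sigma^2/2$. The first marginals already have relative entropy $\sigma^2/2$. By the chain rule, the conditional laws of the second coordinate given the first agree almost everywhere. Hence
$$\mathrm{TV}(\mathbb Q_0,\mathbb Q_1)=\mathrm{TV}\big(N(0,1),N(\sigma,1)\big)=1-2\bar\Phi(\sigma/2).$$
Since $\mathbb P(\Omega)\to1$, this bounds the limit of the distance in (19). Theorem 1 follows, and with it the last statement of Theorem 2. ∎

## Appendix E. Proof of Theorem 3

### E.1. The value of $\sigma([m])$

The cells of $[m]$ fill $(0,\vartheta)$. Suppose that a positive measure $\mu_*$ on this interval has potential $\int G(\theta,\cdot)\,d\mu_*=h(\theta)$ there. Cauchy–Schwarz for $G$ then gives $\sigma([m])^2=\int h\,d\mu_*$.

For $m=n$, take the positive density $\frac r\pi\sum_k\lambda^k\sin k\theta$. This gives $-\frac{r^2}2\log(1-\lambda^2)$.

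For $m<n$, put $x=\tan(\theta/2)$, $\xi=\tan(\vartheta/2)$ and $b_0=(1-\lambda)/(1+\lambda)$. Then
$$G=\log\Big|\frac{x+x'}{x-x'}\Big|,\qquad h=r\Big(\arctan\frac x{b_0}-\arctan x\Big).$$
For $b>0$ let $\bar b=\sqrt{\xi^2+b^2}$, and define on $(0,\xi)$
$$\mu_b(dx)=\frac{\bar b\,x\,dx}{\pi(x^2+b^2)\sqrt{\xi^2-x^2}} .$$
For $0<x<\xi$ we use the elementary integrals
$$\int_0^\xi\frac{ds}{(s^2+b^2)\sqrt{\xi^2-s^2}}=\frac\pi{2b\bar b},\qquad \mathrm{p.v.}\!\int_0^\xi\frac{ds}{(s^2-x^2)\sqrt{\xi^2-s^2}}=0 .$$

By partial fractions, the potential of $\mu_b$ has derivative
$$\mathrm{p.v.}\!\int\frac{2s}{s^2-x^2}\,\mu_b(ds)=\frac b{x^2+b^2}.$$
It vanishes at zero, so it equals $\arctan(x/b)$. The density of $\mu_b$ decreases in $b$. Hence $\mu_*=r(\mu_{b_0}-\mu_1)$ is positive and has potential $h$.

Next, for $a,b>0$,
$$\int\arctan\frac xa\;\mu_b(dx)=\frac12\log\frac{\bar a+\bar b}{a+b}.$$
Indeed, both sides vanish as $a\to\infty$, and the first elementary integral shows that their derivatives in $a$ agree. With $q=\bar b_0/\sqrt{1+\xi^2}$, we obtain
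$$\sigma([m])^2=\frac{r^2}2\log\Big(\frac{4q}{(1+q)^2}\cdot\frac{(1+b_0)^2}{4b_0}\Big).$$
The identity $1-q^2=(1-b_0^2)\cos^2(\vartheta/2)$ says that $q=(1-\lambda_*)/(1+\lambda_*)$. This is the stated formula.

As $\vartheta\to0$,
$$\lambda-\lambda_*\sim\frac{\vartheta^2}4\cdot\frac{\lambda(1+\lambda)}{1-\lambda},\qquad \frac mn\sim\frac{2\vartheta^3}{3\pi},$$
uniformly in $\lambda\le\beta$. Hence $\sigma([m])\sim\tau\vartheta/(2-2\lambda)$. By monotonicity in $m$, $\sigma([m])\asymp\tau(m/n)^{1/3}$ for all $m$.

### E.2. The detection boundary

Suppose that $\tau(m/n)^{1/3}\to\infty$. Decreasing $\lambda$ only enlarges $H_1$. If $m\to\infty$, we may therefore also assume $\tau=o(n^{1/3})$ and apply Theorem 2.

If $m$ is bounded, we may assume $n^{1/3}\ll\tau\ll\sqrt n$. At $\Lambda_b$, Proposition 1 gives $\eta_1=2+\psi_{\Lambda_b}(2)/n+O_{\mathbb P}(n^{-2/3})$. A threshold on $\eta_1$ is then asymptotically powerful.

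Conversely, suppose that $\tau(m/n)^{1/3}$ is bounded. If $m\to\infty$, Theorem 1 keeps the risk away from zero.

If $m$ is bounded, choose a constant $M>m$ so large that $\mathbb P(\Omega)\ge1/2$ and $\operatorname{Lip}(u_{\rm e})\le n/2$. Put $u=\min(u_{\rm e},v)$ and $\tilde y=y+u(y)/n$. By (20) and Lemma 2, $\mathrm{KL}(\tilde y\|y)$ is bounded. Also $\tilde y_{[m]}=\phi(y)_{[m]}$ on $\Omega$. By (19), a powerful test would give events of vanishing probability for $y$ and of probability at least $1/2-o(1)$ for $\tilde y$. This contradicts the entropy bound.

### E.3. The unweighted partial trace

Take $w_i=\Delta_i$ for $M\le i\le m$, where $M=\lceil m^{1/3}\rceil$. Spread over the cells, these weights have density $(1+o(1))\frac2\pi\sin\theta$. Therefore
$$\|w\|^2\sim\frac{4\vartheta^4}{\pi^2}\int_0^1\!\!\int_0^1xx'\log\Big|\frac{x+x'}{x-x'}\Big|\,dx\,dx'=\frac{2\vartheta^4}{\pi^2},\qquad w\cdot h\sim\frac{2\vartheta^3}{3\pi}\cdot\frac\tau{1-\lambda}.$$

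By Proposition 1 and Lemma 1(i), the sum of the omitted eigenvalues fluctuates by $o_{\mathbb P}(\vartheta^2)$. It changes the difference of the centers by $O(M\tau/n)=o(w\cdot h)$.

The calculation (18) applies to any nonnegative weights. It gives the signal-to-noise ratio
$$(1+o(1))\frac{\sqrt2\,\tau\vartheta}{3(1-\lambda)}=(1+o(1))\sqrt{8/9}\;\sigma([m]).$$
For two normal laws with equal variance, the midpoint threshold is optimal. ∎

## Appendix F. Proof of Theorem 4

Both sides of the main identity are quadratic in $h$, so we divide $h$ by $\tau$. Along a subsequence $\lambda$ converges, and the ratio of $h/\tau$ to its limit tends to one uniformly. We may thus treat $h$ as fixed. We may also assume that $\alpha=m/\log n$ has a limit in $[0,\infty]$.

### F.1. The function $\Psi$

Since $\mathcal G(\mu)\ge(\int h\,d\mu)^2/\sigma([n])^2$ and $\int h\,d\mu\le|\mu|\max h$, we have
$$\frac1{\Psi(\alpha)}\ge\frac1{\sigma([n])^2}+\frac1{\alpha(\max h)^2}. \tag{22}$$
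Using the optimal measure for $[n]$ shows that $\Psi(\alpha)\to\sigma([n])^2$ as $\alpha\to\infty$. Using a smooth measure concentrated near the maximizer of $h$ shows that $\Psi(\alpha)\sim\alpha(\max h)^2$ as $\alpha\to0$. In particular, $\Psi(\alpha)\asymp\min(1,\alpha)$.

We will smooth measures with the Poisson kernel of the half disc,
$$\Pi_t(\theta,\theta')=\frac2\pi\sum_ke^{-kt}\sin k\theta\sin k\theta' .$$
It is nonnegative, and it increases neither mass nor energy. Applied to $h$, it replaces $\lambda$ by $\lambda e^{-t}$. Hence $\Pi_th\ge(1-Ct)h$.

### F.2. No set of indices does better

Let $|S|\le m$. Apply Lemma 3(iii) with $M=\lceil n/\log^3n\rceil$. The additive error is $O(1/\log n)=o(\sqrt{\Psi(\alpha)})$.

Fix $t>0$. On $S'$, Lemma 3(i) gives $K_{ii}\sim\log n$ and $K_{ij}\ge(1-o(1))G_{2t}(\theta_i,\theta_j)$. The kernel $G_{2t}$ is bounded.

For $w\ge0$ on $S'$, let $\mu$ have density $\sum_iw_i\Pi_t(\theta_i,\cdot)$. Using $\sum_iw_i^2\ge(\sum_iw_i)^2/m$, we get
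$$(1+o(1))\|w\|^2\ge\sum_{i,j}w_iw_jG_{2t}(\theta_i,\theta_j)+\log n\sum_iw_i^2\ge\mathcal G(\mu)+\frac{|\mu|^2}\alpha .$$
Also $\int h\,d\mu\ge(1-Ct)\,w\cdot h$. Letting $n\to\infty$ and then $t\to0$ gives $\sigma(S)^2\le(1+o(1))\Psi(\alpha)$.

### F.3. A set of indices that attains the bound

Fix $\epsilon>0$. By smoothing and truncation, there is a fixed probability measure $\mu$, with a continuous density of compact support in $(0,\pi)$, that attains $(1-\epsilon)\Psi(\alpha)$ for large $n$. If $\alpha\to0$, take it supported where $h\ge(1-\epsilon)\max h$.

Let $m'=\min(m,\lceil\log^2n\rceil)$. Let $S$ index the cells containing the quantiles of $\mu$ of orders $(j-\frac12)/m'$, $1\le j\le m'$. Quantiles $j$ and $j'$ are at distance at least $c_\mu|j-j'|/m'$, so the cells are distinct. Give each of them weight $1/m'$.

The diagonal part of $\|w\|^2$ is asymptotic to $(\log n)/m'$. If $m'\to\infty$, then $w\cdot h\to\int h\,d\mu$. The off-diagonal part then tends to $\mathcal G(\mu)$, because the separation of the quantiles makes the logarithmic singularity uniformly integrable. If $m'$ is bounded, the off-diagonal part is $O(1)$ and hence negligible, while $w\cdot h\ge(1-\epsilon-o(1))\max h$.

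In each case $\sigma(S)^2\ge(1-C\epsilon-o(1))\Psi(\alpha)$. This proves the main identity.

### F.4. The three consequences

We now undo the normalization of $h$.

(a) The maximum of $h$ is $r\arcsin\lambda$, attained at $\cos\theta=\lambda$. Apply the main identity and the behavior of $\Psi$ at zero.

(b) We have $\Psi(\alpha)\asymp\tau^2\min(1,\alpha)$. If this is bounded, then $\tau=O(\sqrt{\log n})$ and Theorem 1 applies. If it diverges, decrease $\lambda$ so that it still diverges and $\tau\le\log n$, and apply Theorem 2.

(c) By Theorem 2, the two risks have the same limit exactly when $\Psi(\alpha)\to\sigma([n])^2$. By (22) and the limit of $\Psi$ at infinity, this happens if and only if $\alpha\to\infty$. ∎
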